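# Ramp and Plateau for Chains of Random Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the connected spectral form factor of the modular Hamiltonian for a state prepared by a chain of $L$ independent complex Gaussian tensors, with the density matrix divided by its mean trace. For $L=1$, Cao and Faulkner found a linear ramp by taking large dimension before large modular time $s$. We show that at infinite temperature the form factor of every chain is exactly the trace of a product of two orthogonal projections. This gives an infinite-temperature ramp–plateau formula for all $s\ge2$, with an error bound whose constant depends neither on $L$ nor on the bond dimensions. For fixed $L$ and fixed inverse temperature $\beta\ge0$, we prove the formula with a logarithmic additive error, for all bond dimensions and all times beyond a constant. For $L=1$ this also holds for the exactly normalized Haar state. At infinite temperature and fixed $L$, if $k\ge2$ bonds have the smallest dimension $N$ and the others are larger by a fixed factor, the ramp is asymptotic to $\frac{ks}{2\pi}\ln\frac Ns$ for $1\ll s\ll N$. We also find the infinite-temperature limit for chains of equal bonds with $L$ proportional to $N$, where the usual formula fails at leading order.

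## 1 Introduction

Chaotic quantum systems are expected to have the level correlations of random matrices [2]. These correlations appear in the spectral form factor as a ramp followed by a plateau [3]. In gravity the ramp comes from a wormhole [4], while the plateau reflects the discreteness of the spectrum.

The same diagnostic applies to the modular Hamiltonian $-\ln\rho_A$ of a subsystem. Chen and Ludwig [5] studied such correlations in chaotic and random states. Cao and Faulkner [1] computed the modular form factor of a random state by summing annular non-crossing permutations and continuing in the replica indices. With $\lambda\le1$ the ratio of the two subsystem dimensions, their result is, up to normalization,
$$
g_\beta(s)\sim\frac{(1+\sqrt\lambda)^{4\beta}-(1-\sqrt\lambda)^{4\beta}}{4\pi\beta}\,s. \tag{1.1}
$$
The dimensions are sent to infinity before the modular time $s$, so the plateau is out of reach. Fluctuations of the norm of the state are neglected, and the slope diverges at $\lambda=1$, $\beta=0$. Their state models two competing fixed-area surfaces, and they ask about both the plateau and more general surfaces. Wang and Yang [6] have since proposed a semiclassical origin of the modular ramp.

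Exact results that reach the plateau are known for the GUE [7], for the statistic $\sum e^{ikx_j}$ of the Laguerre ensemble [8], and for Brownian motion on $U(N)$ started at the identity [9]. Wigner matrices are treated in [10] for times $\ll N^{5/11}$. The local density argument of Brézin and Hikami [7], used with a Boltzmann weight in [11], predicts that the connected form factor is close to
$$
\mathcal R_\beta(s)=\int e^{-2\beta E}\min\Big(\frac{s}{2\pi},\varrho(E)\Big)\,dE, \tag{1.2}
$$
where $\varrho$ is the macroscopic density of levels.

In this paper we consider a chain of $L$ complex Gaussian tensors. This is the random tensor network [12] with $L+1$ nested competing surfaces of arbitrary areas. As in [1], we divide the density matrix by its mean trace. We prove the following.

1. At $\beta=0$, the form factor of every chain at every $s>0$ equals $\operatorname{tr}(P_BP_\Theta)$ for two explicit orthogonal projections (Theorem 1).
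2. At $\beta=0$, for every chain and every $s\ge2$, the relative error in (1.2) is at most $C(s^{-1/2}+\mathcal R_0^{-1/2})$, where $C$ is an absolute constant (Theorem 2).
3. For fixed $L$ and $\beta\ge0$, and all $s\ge s_0(L,\beta)$, the additive error in (1.2) is logarithmic, uniformly in the bond dimensions (Theorem 3).

For $L=1$ the third result extends (1.1) through the plateau, and we transfer it to the exactly normalized Haar state. It also determines what replaces the divergent slope at $\lambda=1$.

The spectrum of a chain is that of a product of Ginibre matrices, whose joint density was found in [13, 14]. Fluctuations on the global scale are treated in [15], and local limits in [17–19]. Neither kind of result determines the form factor at a single time that grows with the dimension, since this involves all pairs of levels with a rapidly oscillating weight. Our starting formula for the replica correlator is of a known type [7, 9, 15, 16]. The new steps are the projection identity and the uniform estimates.

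Section 2 defines the model and computes the replica correlator. Section 3 treats infinite temperature, and Section 4 treats general $\beta$. Section 5 evaluates the results for Haar states, critical chains and long chains. We conclude in Section 6. The technical lemmas are proved in the appendices.

## 2 Random Tensor Chains and the Replica Correlator

Let $G_1,\dots,G_L$ be independent matrices with independent standard complex Gaussian entries, where $G_l$ has size $N_{l-1}\times N_l$. Put $Y=G_1\cdots G_L$. The state $\sum Y_{iJ}|i_A\rangle|J_{\bar A}\rangle$ gives
$$
\rho_A=\frac{YY^\dagger}{N_0N_1\cdots N_L},\qquad \langle\operatorname{tr}\rho_A\rangle=1.
$$
We call $N_0,\dots,N_L$ the bond dimensions. Let $N$ be the smallest, and write the other $L$ as $N+\nu_1,\dots,N+\nu_L$. Set
$$
\nu=\min_l\nu_l,\qquad D=\sqrt{N(N+\nu)}.
$$
Let $x_1,\dots,x_N$ be the nonzero eigenvalues of $N\rho_A$. Throughout, $\beta\ge0$, $s>0$, and
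$$
u=\beta+is,\qquad y=\frac s2,\qquad Z(u)=\sum_i x_i^u,\qquad g_\beta(s)=\langle|Z(u)|^2\rangle-|\langle Z(u)\rangle|^2.
$$
The connected form factor of [1] is $N^{-2\beta}g_\beta$ with $L=1$.

### The Spectral Curve

Define
$$
x(z)=\frac{z}{z-N}\prod_{l=1}^L\frac{z+\nu_l}{N+\nu_l}.
$$
For $\operatorname{Im}z>0$, define $\ln x$ using the principal logarithm of each linear factor. Then $\theta:=-\operatorname{Im}\ln x=\theta_+-\theta_-$, where
$$
\theta_+(z)=\int_0^N\frac{\operatorname{Im}z}{|z-t|^2}\,dt,\qquad
\theta_-(z)=\sum_l\int_{-\infty}^{-\nu_l}\frac{\operatorname{Im}z}{|z-t|^2}\,dt. \tag{2.1}
$$
We call $[0,N]$ and $(-\infty,-\nu]$ the cuts. Let $d_+(z)$ and $d_-(z)$ be the distances to them, and put
$$
d=\min(d_+,d_-),\qquad \ell(z)=|z|+\min(\nu,D),\qquad I=\{a\in\mathbb R:\theta(a+iy)>0\}.
$$

**Lemma 1.** *The zero set $\Gamma$ of $\theta$ in the upper half-plane is a simple arc from a point of $[-\nu,0]$ to a point of $(N,\infty)$. Along it $x$ is positive and strictly increasing. The set $\{\theta>0\}$ is the region between $\Gamma$ and the real axis. There are constants $\Lambda\ge2$, $0<c_0\le\frac14$ and $C$, depending only on $L$, such that:*

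*(a) $\theta\le-\theta_-/2$ for $|z|\ge\Lambda D$.*

*(b) For $|z|\le100\Lambda D$, we have $\theta>0$ if $d_+\le c_0\ell$, and $\theta<0$ if $d_-\le c_0\ell$. In this disc $|x(z)|\le C|z|/|z-N|$.*

*(c) On $\Gamma$ we have $d\ge c_0\ell$ and $x\le C$. The length of $\Gamma$ in any disc of radius $R$ is at most $CR$. The set $I$ has at most $C$ components.*

The proof is in Appendix A. The density in (1.2) is defined by
$$
\varrho\big(-\ln x(z)\big)=\frac{\operatorname{Im}z}{\pi}\quad(z\in\Gamma),\qquad \varrho=0\text{ elsewhere}.
$$
This is the known macroscopic density, because $x=x(z)$ is the resolvent equation [13, Eq. (64)].

We need two other forms of $\mathcal R_\beta$. Let $\Gamma_y=\Gamma\cap\{\operatorname{Im}z\le y\}$. Put $X_0=x^{2\beta}/(2\beta)$ for $\beta>0$, and $X_0=\ln x$ for $\beta=0$. Since $X_0$ is real on $\Gamma$, integration by parts gives
$$
\mathcal R_\beta=\frac1\pi\int_\Gamma\min(\operatorname{Im}z,y)\,dX_0=-\frac1\pi\operatorname{Im}\int_{\Gamma_y}X_0\,dz. \tag{2.2}
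$$
The boundary terms vanish because $X_0$ has at most a logarithmic singularity. For $f$ holomorphic in the upper half-plane, Cauchy's theorem gives
$$
\int_{\Gamma\setminus\Gamma_y}f\,dz=\int_I f(a+iy)\,da. \tag{2.3}
$$
Take $f=\ln x$ and let $y\to0$. The positive part of $\theta$ tends boundedly to $\pi1_{(0,N)}$, so $\int\varrho=N$. Therefore $\mathcal R_0=N-\frac1\pi\int_I\theta(a+iy)\,da$. Since $\int\theta_+(a+iy)\,da=\pi N$, this is
$$
\mathcal R_0(s)=\frac1\pi\int_{\mathbb R}\min(\theta_+,\theta_-)(a+iy)\,da. \tag{2.4}
$$

### Complex Replica Indices

By [13, Eq. (18)] and [14], for any ordering of the bond dimensions, the nonzero eigenvalues of $YY^\dagger$ have density proportional to $\det[x_i^{k}]\det[w_k(x_i)]$. Here $0\le k<N$ and
$$
\int_0^\infty x^{t-1}w_k(x)\,dx=\Gamma(t+\nu_1+k)\prod_{l\ge2}\Gamma(t+\nu_l),\qquad \operatorname{Re}t>0.
$$
Put $z_j=j+\frac12$ for $0\le j<N$, and
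$$
F(z)=\prod_j(z-z_j)\prod_l(N+\nu_l)^{-z}\,\Gamma\big(z+\tfrac12+\nu_l\big).
$$
After rescaling to the eigenvalues of $N\rho_A$, the span of the $w_k$ contains functions $\tilde w_j$ with
$$
\int_0^\infty x^{z-1/2}\tilde w_j(x)\,dx=\frac{F(z)}{F'(z_j)(z-z_j)}.
$$
They are dual to the monomials $x^j$. Hence the eigenvalues form a determinantal process with kernel $\mathcal K(x,x')=\sum_jx^j\tilde w_j(x')$ [20].

Now define
$$
\Phi(a)=\frac{F(a+u/2)}{F(a-u/2)}.
$$
Its poles in the upper half-plane are $a_j=z_j+u/2$, with residues $r_j=F(z_j+u)/F'(z_j)$. Its other poles lie in $(-\infty,-\nu]-iy$. Integrating against $\mathcal K(x,x)$ and $\mathcal K(x,x')\mathcal K(x',x)$ gives
$$
\langle Z(u)\rangle=\frac1u\sum_jr_j,\qquad g_\beta(s)=\langle Z(2\beta)\rangle-T, \tag{2.5}
$$
where
$$
T=\sum_{j,k}\frac{r_j\bar r_k}{(z_j+u-z_k)(z_k+\bar u-z_j)}=\sum_{j,k}\frac{r_j\bar r_k}{\beta^2-(a_j-\bar a_k)^2}. \tag{2.6}
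$$
The formula for the mean is [13, Eq. (58)], and it also holds for real $u>0$. No continuation from integer indices is needed.

## 3 The Form Factor as an Overlap of Two Subspaces

In this section $\beta=0$ and all constants are absolute. We have $\Phi=\Theta/B$, where
$$
B(a)=\prod_j\frac{a-z_j-iy}{a-z_j+iy},\qquad
\Theta(a)=\prod_l(N+\nu_l)^{-is}\,\frac{\Gamma(a+\frac12+\nu_l+iy)}{\Gamma(a+\frac12+\nu_l-iy)}.
$$
Both are Blaschke products in the upper half-plane. For $\Theta$ this follows from Gauss's product formula for the gamma function. Its zeros are $-\nu_l-n-\frac12+iy$ with $n\ge0$.

Let $H^2\subset L^2(\mathbb R)$ be the Hardy space. For a Blaschke product $U$, let $P_U$ be the orthogonal projection onto $H^2\ominus UH^2$. Its kernel is [21]
$$
k_U(a,b)=\frac{i}{2\pi}\,\frac{1-U(a)\overline{U(b)}}{a-\bar b}.
$$

**Theorem 1.** *For every chain and every $s>0$,*
$$
g_0(s)=\operatorname{tr}(P_BP_\Theta).
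$$
*In particular $g_0(s)\le N$. At fixed $N$ and $s$, the form factor does not decrease when some $\nu_l$ is lowered, or when a further bond of dimension at least $N$ is inserted.*

*Proof.* Let $e_j$ be the reproducing kernel of $H^2$ at $a_j$, and let $f_j(a)=B(a)/[B'(a_j)(a-a_j)]$. These are dual bases of the range of $P_B$, so $P_B=\sum_{j,k}|e_k\rangle\langle f_k|f_j\rangle\langle e_j|$. We have
$$
\langle f_k|f_j\rangle=\frac{2\pi i}{B'(a_j)\overline{B'(a_k)}(a_j-\bar a_k)},\qquad
\langle e_j|1-P_\Theta|e_k\rangle=\frac i{2\pi}\frac{\Theta(a_j)\overline{\Theta(a_k)}}{a_j-\bar a_k}.
$$
Since $r_j=\Theta(a_j)/B'(a_j)$, comparison with (2.6) gives $\operatorname{tr}P_B(1-P_\Theta)=T$. Also $\operatorname{tr}P_B=N=Z(0)$, which proves the identity. Each of the two operations in the statement adds zeros to $\Theta$, and so enlarges the range of $P_\Theta$. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for every $L$, all bond dimensions and all $s\ge2$,*
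$$
|g_0(s)-\mathcal R_0(s)|\le C\left(\frac{\mathcal R_0(s)}{\sqrt s}+\sqrt{\mathcal R_0(s)}\right).
$$

Both products are analytic across the real axis, and $P_B$ has finite rank. Theorem 1 can therefore be written as $g_0=\int_{\mathbb R}J(a)\,da$, with
$$
J(a)=\int k_B(a,b)k_\Theta(b,a)\,db
=\frac1{4\pi^2}\int_{\mathbb R}\Big(1-\frac{B(a)}{B(a+\xi)}\Big)\Big(1-\frac{\Theta(a+\xi)}{\Theta(a)}\Big)\frac{d\xi}{\xi^2}. \tag{3.1}
$$
Let $p=-iB'/B$ and $q=-i\Theta'/\Theta$ be the derivatives of the two phases. Each is the sum of $2y/((a-t)^2+y^2)$ over the corresponding zeros $t+iy$. For constants $p,q\ge0$ one has
$$
\int_{\mathbb R}(1-e^{-ip\xi})(1-e^{iq\xi})\,\xi^{-2}d\xi=2\pi\min(p,q). \tag{3.2}
$$
The next lemma, proved in Appendix B, shows that the actual phases give nearly the same answer.

**Lemma 2.** *Let $y>0$ and $a\in\mathbb R$. With $m=\min(p(a),q(a))$ and $\kappa=\min(y,\sqrt{Nym})$,*
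$$
\Big|J(a)-\frac m{2\pi}\Big|\le\frac{Cm}{\sqrt\kappa}.
$$

*Proof of Theorem 2.* Put $\mathcal M=\frac1{2\pi}\int m\,da$. The function $P(t)=y/(t^2+y^2)$ satisfies $|P''|\le6P/y^2$. For $y\ge1$ it varies by a bounded factor on unit intervals. The midpoint rule applied to (2.1) therefore gives
$$
p=2\theta_+(a+iy)\big(1+O(y^{-2})\big),\qquad q=2\theta_-(a+iy)\big(1+O(y^{-2})\big).
$$
By (2.4), $\mathcal M=\mathcal R_0(1+O(y^{-2}))$.

It remains to integrate the error in Lemma 2. The set where $\kappa=y$ contributes at most $C\mathcal M/\sqrt y$. On its complement $m<y/N$, and the error is at most $Cm^{3/4}(Ny)^{-1/4}$. There we also have $m\le8Ny/a^2$. This follows from $m<y/N$ when $|a|\le2N$, and from $m\le p$ otherwise.

Split the complement at $|a|=a_*:=Ny/\mathcal M$. Hölder's inequality on the inner part and the last bound on the outer part give a contribution of at most
$$
C\mathcal M^{3/4}\Big(\frac{a_*}{Ny}\Big)^{1/4}+C\Big(\frac{Ny}{a_*}\Big)^{1/2}=2C\sqrt{\mathcal M}.\qquad∎
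$$

## 4 Finite Temperature

In this section constants may depend on $L$ and $\beta$, but not on the bond dimensions or on $s$. Put
$$
\mathcal E=\ln\big(2+\min(s,D)\big)+1_{\{\beta=0\}}\ln\Big(2+\frac N{s+\nu}\Big).
$$

**Theorem 3.** *For each $L\ge1$ and $\beta\ge0$ there are $C$ and $s_0$ such that, for all bond dimensions and all $s\ge s_0$,*
$$
|g_\beta(s)-\mathcal R_\beta(s)|\le C\mathcal E,\qquad |\langle Z(\beta+is)\rangle|\le C\Big(1+\frac Ds\Big).
$$

Write $\Phi^*(b)=\overline{\Phi(\bar b)}$. For $\beta>0$ define
$$
\nabla f(b)=\frac{f(b+\beta)-f(b-\beta)}{2\beta},\qquad X(z)=\frac{F(z+\beta)}{2\beta F(z-\beta)}.
$$
For $\beta=0$ put $\nabla f=f'$ and $X=F'/F$. In both cases direct substitution gives
$$
\Phi^*(b)\,\nabla\Phi(b)=X(b+u/2)-X(b-u/2). \tag{4.1}
$$
The following estimates are proved in Appendix C.

**Lemma 3.** *If $D$ and $s$ exceed suitable constants, then:*

*(a) $T=-\frac1{2\pi i}\int_I\Phi^*\,\nabla\Phi\,db+O(\mathcal E)$, and $|\sum_jr_j|\le C(D+s)$.*

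*(b) $\int_\Gamma|X-X_0|\,|dz|\le C$. Also $|X(z+t)|\le C$ if $z\in\Gamma$, $\operatorname{Im}z=y$ and $-\beta\le t\le\beta$.*

*Proof of Theorem 3.* If $D$ is bounded, so is $N$. Then $\langle|Z(u)|^2\rangle\le N\langle Z(2\beta)\rangle\le C$ by (2.5), and $\mathcal R_\beta\le CN$ by Lemma 1(c). Both claims follow, so we may assume that $D$ is large. The bound on the mean then follows from (2.5) and Lemma 3(a).

The closed curve formed by $\Gamma$ and its mirror image encloses the poles $z_j+\beta$ of $X$ and no others. Their residues sum to $\langle Z(2\beta)\rangle$. Thus
$$
\langle Z(2\beta)\rangle=-\frac1\pi\operatorname{Im}\int_\Gamma X\,dz.
$$
Next insert (4.1) in Lemma 3(a). Removing the real shifts $\pm\beta/2$ changes the integral only near the boundedly many endpoints of $I$. By Lemma 3(b) the change is $O(1)$. Hence
$$
T=-\frac1\pi\operatorname{Im}\int_IX(b+iy)\,db+O(\mathcal E).
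$$
Subtracting and using (2.3), we obtain
$$
g_\beta(s)=-\frac1\pi\operatorname{Im}\int_{\Gamma_y}X\,dz+O(\mathcal E).
$$
Lemma 3(b) lets us replace $X$ by $X_0$, and (2.2) completes the proof. ∎

### Disconnected Part

The modulus $|Z(is)|$ is unchanged when $\rho_A$ is divided by its actual trace. Theorem 3 therefore shows that, for fixed $L$ and $s\ge s_0$, the full infinite-temperature form factor of the exactly normalized chain is
$$
\mathcal R_0(s)+O(\mathcal E+D^2/s^2).
$$

## 5 Haar States, Critical Chains and Long Chains

### The Haar Random State

Let $L=1$ and $\lambda=N/(N+\nu)$. Then $D^2$ is the dimension of the full Hilbert space. The curve $\Gamma$ is the semicircle $z=N+De^{i\alpha}$, on which $x=1+\lambda+2\sqrt\lambda\cos\alpha$. Differentiating (1.2) in $s$ gives
$$
\mathcal R_\beta(s)=\int_0^{\min(s,2D)}\frac{x_+(v)^{2\beta}-x_-(v)^{2\beta}}{4\pi\beta}\,dv,\qquad
x_\pm(v)=1+\lambda\pm2\sqrt\lambda\sqrt{1-\frac{v^2}{4D^2}}. \tag{5.1}
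$$
At $\beta=0$ the integrand is $\frac1{2\pi}\ln(x_+/x_-)$. Its value at $v=0$ is the slope in (1.1), and the plateau of $\mathcal R_\beta$ begins at $s=2D$.

**Corollary 4.** *Let $L=1$, and define $\hat g_\beta$ in the same way as $g_\beta$, using the reduced density matrix $\rho_A/\operatorname{tr}\rho_A$ of a Haar random unit vector. For each $\beta\ge0$, all dimensions and all $s\ge s_0(\beta)$,*
$$
|\hat g_\beta(s)-\mathcal R_\beta(s)|\le C_\beta\,\mathcal E.
$$

The proof is in Appendix D.

### Critical Case: Several Minimal Bonds

At $\lambda=1$ and $\beta=0$, formula (5.1) becomes
$$
\mathcal R_0(s)=\frac s\pi\operatorname{arcosh}\frac{2N}s+\frac{2N}\pi\arcsin\frac s{2N},\qquad s\le2N.
$$
The divergence in [1] is thus cut off at a slope of order $\ln(N/s)$. For a chain, the coefficient of this logarithm counts the minimal bonds.

**Corollary 5.** *Fix $L$ and $\epsilon>0$. Suppose that $k\ge2$ bond dimensions equal $N$ and all the others are at least $(1+\epsilon)N$. For $s_0\le s\le N$,*
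$$
g_0(s)=\frac{ks}{2\pi}\ln\frac Ns+O_{L,\epsilon}(s+\ln N).
$$

*Proof.* Since $g_0\le N$, we may assume that $y/N$ is small. We evaluate (2.4), taking $C$ large.

- On $Cy\le a\le N/2$, the minimum is $\theta_-=(k-1)y/a+O(y^2/a^2+y/N)$.
- On $-N/2\le a\le-Cy$, it is $\theta_+=y/|a|+O(y^2/a^2+y/N)$.
- The rest contributes $O(y)$. Here we use $\theta_+\le\pi$ for $|a|\le Cy$, $\theta_-=O(y/N)$ on $[N/2,2N]$, and $\theta_+=O(Ny/a^2)$ elsewhere.

Thus $\mathcal R_0=\frac{ky}\pi\ln(N/y)+O(y)$, and Theorem 3 applies. ∎

### Long Chains

Put $\phi(\sigma)=\int_0^1\min(1,\sigma/t)\,dt$. This equals $\sigma(1-\ln\sigma)$ for $\sigma\le1$, and $1$ for $\sigma\ge1$.

**Theorem 6.** *Let all bond dimensions equal $N$. Suppose that $N,L\to\infty$ and $sL/(2\pi N)\to\sigma\in(0,\infty)$. Then $\mathcal R_0(s)/N\to\phi(\sigma)$. Moreover:*

*(a) If $L/N\to0$, then $g_0(s)/N\to\phi(\sigma)$.*

*(b) If $s>0$ is fixed, so that $L$ is asymptotically proportional to $N$, then*
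$$
\frac{g_0(s)}N\to4\sinh^2(\pi s)\sum_{k\ge1}k\,e^{-2\pi sk}\,\phi(\sigma/k),
$$
*and this limit is strictly smaller than $\phi(\sigma)$.*

In case (a) the plateau begins at the much earlier time $2\pi N/L$. Case (b) shows that the error in Theorem 2 cannot be $o(\mathcal R_0)$ at fixed $s$.

*Proof.* Put $a=Nt$ in (2.4). Since $y/N\to0$, we have $\theta_+\to\pi1_{(0,1)}$ in $L^1(dt)$. Also $\theta_-\to\pi\sigma/t$ for $t>0$. This gives the limit of $\mathcal R_0/N$. In case (a) we have $s\to\infty$, and Theorem 2 applies.

In case (b), Lemma 2 gives $|J|\le C_s(p+p^{3/4})$. At distance $\delta$ from $[0,N]$ we have $p\le C_s\min((1+\delta)^{-1},N\delta^{-2})$. So $J$ is bounded, and its integral outside $[0,N]$ is $O(N^{1/4})$.

Fix $t\in(0,1)$ and write $a=\lfloor Nt\rfloor+a'$. Locally uniformly in $a'$, the function $q$ tends to $2\pi\sigma/t$, and $p$ tends to the phase derivative of
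$$
B_\infty(a')=\frac{\cos\pi(a'-iy)}{\cos\pi(a'+iy)}=\frac{e^{2\pi ia'}+e^{-\pi s}}{1+e^{-\pi s}e^{2\pi ia'}}=\sum_{k\ge0}b_ke^{2\pi ika'}.
$$
Here $|b_k|^2=4\sinh^2(\pi s)e^{-2\pi sk}$ for $k\ge1$, and $\sum|b_k|^2=\sum k|b_k|^2=1$.

For fixed $t$, the integrand of (3.1) is bounded by $C\min(1,\xi^{-2})$. The average of $B_\infty(a')/B_\infty(a'+\xi)$ over $a'\in[0,1]$ is $\sum|b_k|^2e^{-2\pi ik\xi}$. By (3.2),
$$
\int_0^1J(\lfloor Nt\rfloor+a')\,da'\to\sum_k|b_k|^2\min(k,\sigma/t).
$$
Integrating over $t$ by dominated convergence gives the stated limit. Every $b_k$ is nonzero, so Jensen's inequality is strict and the last sum is less than $\min(1,\sigma/t)$. ∎

## 6 Conclusion and Discussion

At infinite temperature, the modular form factor of a Gaussian chain is the overlap of two subspaces of $H^2$. One has dimension $N$ and depends only on the minimal bond. The other contains the information about all the competing bonds. The plateau corresponds to the first subspace lying almost entirely inside the second.

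Several questions remain open. Our finite-temperature estimate is not uniform in $L$, and we have not shown that its logarithms are necessary. For $L\ge2$ we treated exact normalization only for the full form factor at $\beta=0$. The proofs also use the determinantal structure, so real tensors and networks other than chains need further ideas. Finally, it would be interesting to relate the two projections to the double cone construction in [6].

## A The Spectral Curve

We prove Lemma 1. Constants depend only on $L$. Estimating the integrals in (2.1) gives
$$
\frac{\theta_+}{\theta_-}\asymp\frac{Nd_-}{d_+(N+d_+)}. \tag{A.1}
$$
The cuts are at distance $\nu$ from each other, and one of $d_\pm$ is at least $|z|$. Hence
$$
d_++d_-\ge\tfrac12(|z|+\nu)\ge\tfrac12\ell. \tag{A.2}
$$
For $|z|\ge\Lambda D$, the ratio (A.1) is at most $CN(|z|+\nu)/|z|^2\le2C/\Lambda$. This proves (a).

Now let $|z|\le100\Lambda D$. Considering $\nu\le N$ and $\nu\ge N$ separately shows that $\ell(N+\ell)\le CN(|z|+\nu)$. If $d_+\le c_0\ell$, then $d_-\ge(|z|+\nu)/4$, and the ratio is at least $c/c_0$. If $d_-\le c_0\ell$, then $d_+\ge\ell/4$, and the ratio is at most $Cc_0$. A small $c_0$ gives the signs in (b). The bound on $x$ follows from $D\le N+\nu_l$.

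On the ray $z=N+re^{i\alpha}$, with $0<\alpha<\pi$, we have
$$
\theta=\alpha-\arg z-\sum_l\arg(z+\nu_l).
$$
This has negative derivative in $r$ and goes from $\alpha$ to $-L\alpha$. So $\Gamma$ meets each ray once, is smooth, and has $\theta>0$ on its inner side. By the Cauchy–Riemann equations, $\ln x$ increases strictly along $\Gamma$ in the clockwise direction.

The curve is bounded by (a). It lies in the algebraic curve $\operatorname{Im}[z(\bar z-N)\prod(z+\nu_l)]=0$, which has degree at most $L+2$. Crofton's formula gives the length bound, and hence the existence of endpoints.

Part (b) gives $d\ge c_0\ell$ on $\Gamma$, which locates the endpoints. It also gives $x\le C$, because $|z-N|\ge c_0|z|$ there. Finally, $\partial_a\theta(a+iy)$ is a nonzero rational function of degree at most $2L+4$. Rolle's theorem then bounds the number of components of $I$. ∎

## B Overlap of the Two Kernels

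We prove Lemma 2. Label $\{U_1,U_2\}=\{B,\Theta\}$ so that their phase derivatives at $a$ satisfy $m=p_1\le p_2$. Let $\delta_i$ be the distance from $a$ to the zeros $t+iy$ of $U_i$. Put
$$
v_i(\xi)=\frac{U_i(a+\xi)}{U_i(a)},\qquad p_i(R)=\sum_t\frac{2y}{(a-t)^2+y^2+R^2}.
$$
We use three estimates.

First, comparing the terms of $v_i'/v_i$ with their values at $0$ gives
$$
\ln v_i(\xi)=ip_i\xi+O(p_i|\xi|^2/\delta_i),\qquad|\xi|\le\delta_i/2. \tag{B.1}
$$

Second, if $\operatorname{Im}w=-\eta\le0$, then
$$
\ln\Big|\frac{w-iy}{w+iy}\Big|=-\frac12\ln\Big(1-\frac{4y\eta}{|w-iy|^2}\Big)\ge\frac{2y\eta}{|w-iy|^2}.
$$
Summing with $w=a+\xi-t$ gives
$$
\ln|v_i(\xi)|\ge\tfrac12\eta\,p_i(R),\qquad|\xi|=R,\quad\operatorname{Im}\xi=-\eta\le0. \tag{B.2}
$$

Third, the zeros come in rows with unit spacing and at least $N$ members. For $R\ge\delta_i$, at least $\min(R,N)$ of them lie within $2R$ of $a$. Thus
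$$
p_i(R)\ge\tfrac25\,y\min(R^{-1},NR^{-2}),\qquad R\ge\delta_i. \tag{B.3}
$$
Taking $R=\delta_i$ gives $p_i\delta_i\ge cy$ or $(p_i\delta_i)^2\ge cNyp_i$. In either case
$$
p_i\delta_i\ge c\kappa. \tag{B.4}
$$

Up to complex conjugation, $4\pi^2J=\int(1-v_1)(1-1/v_2)\xi^{-2}d\xi$. For $R\le\delta_1/2$, replace $[-R,R]$ by the lower semicircle, and call the resulting contour $\mathcal C$. No pole is crossed. Closing upwards shows that $\int_{\mathcal C}(1-v_1)\xi^{-2}d\xi=2\pi m$. Therefore
$$
\Big|J-\frac m{2\pi}\Big|\le\frac1{4\pi^2}\int_{\mathcal C}\frac{|1-v_1|}{|v_2|}\frac{|d\xi|}{|\xi|^2}, \tag{B.5}
$$
and $|v_2|\ge1$ on $\mathcal C$.

*The case $\kappa\le1$.* Take $R=\min(\delta_1/2,1/m)$. By (B.1), the semicircle contributes $O(m)$. On the real axis we use the Cauchy–Schwarz inequality and the reproducing identity $\int|1-v_1|^2\xi^{-2}d\xi=2\pi m$. The contribution is at most $C\sqrt{m/R}$, which is at most $Cm/\sqrt\kappa$ by (B.4).

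*The case $\kappa\ge1$.* Take $R=\epsilon\sqrt\kappa/m$, with $\epsilon$ a small absolute constant. If $p_i\le4m$, then (B.4) gives $R\le\delta_i/2$ and $p_iR^2/\delta_i\le C$. Hence $\ln|v_i|=p_i\eta+O(1)$ on the semicircle. This always applies to $i=1$.

If $p_2>4m$, we claim that $p_2(R)\ge2m$. For $R\le\delta_2$ this follows from $p_2(R)\ge p_2/2$. For $R\ge\delta_2$ it follows from (B.3), since $y/R\ge m/\epsilon$ and $Ny/R^2\ge m/\epsilon^2$. Then (B.2) gives $\ln|v_2|\ge m\eta$ on the semicircle.

In both situations $|v_1/v_2|\le C$ on $\mathcal C$. So (B.5) is at most $C/R=O(m/\sqrt\kappa)$. ∎

## C Details of the Contour Analysis

We prove Lemma 3. Constants depend only on $L$ and $\beta$, and both $D$ and $y$ are large.

### The Size of the Integrand

Define
$$
H(z)=\int_0^N\ln|z-t|\,dt+\sum_l\operatorname{Re}\big[(z+\nu_l)(\ln(z+\nu_l)-1)-z\ln(N+\nu_l)\big].
$$
This function is continuous, invariant under conjugation, and harmonic off the cuts. Its horizontal derivative is $\ln|x|$. In the upper half-plane its vertical derivative is $\theta$. For each fixed $c>0$,
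$$
\begin{aligned}
\ln|F|&\le H+C&&\text{at distance at least $c$ from the poles of $F$},\\
\ln|F|&\ge H-C&&\text{at distance at least $c$ from the zeros of $F$}.
\end{aligned} \tag{C.1}
$$
For the polynomial factor this is the midpoint rule, whose errors are $O(|z-z_j|^{-2})$ away from $z_j$. For the gamma factors, $\ln|\Gamma(w+\frac12)|-\operatorname{Re}(w\ln w-w)$ is $O(1)$ when $\operatorname{Re}w\ge0$, by Stirling's formula. When $\operatorname{Re}w<0$, the reflection formula shows that it equals $O(1)-\ln(|\cos\pi w|e^{-\pi|\operatorname{Im}w|})$.

Put $h(a)=H(a+iy)-H(a-iy)$. At distance at least $1$ from the poles of $\Phi$, (C.1) gives
$$
|\Phi(a)|\le Ce^{h(a)}\sup|x|^\beta. \tag{C.2}
$$
The supremum is over the two horizontal segments from $a\pm iy$ to $a\pm u/2$. For real $t$ and $\eta\ge0$,
$$
h(t\pm i\eta)=\pm\int_{|y-\eta|}^{y+\eta}\theta(t+iv)\,dv. \tag{C.3}
$$

### Late Times

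Suppose that $y\ge4\Lambda D$, so that $I$ is empty. The circle $|a-iy|=y/2$ encloses all the $a_j$. For $a$ on this circle, all points $t+iv$ in (C.3) have modulus at least $y/2$, so Lemma 1(a) applies to them. For $y\le v\le3y/2$ we have $\theta_-\ge cy/(y+\nu)$. Hence, on the circle,
$$
|\Phi(a)|\le C\Big(1+\frac y{N+\nu}\Big)^{\beta L}\exp\Big(-\frac{cy^2}{y+\nu}\Big)\le C. \tag{C.4}
$$
This gives $|\sum r_j|\le Cy$. By (2.6), $T$ is the double integral of $(2\pi i)^{-2}\Phi(a)\Phi^*(b)/(\beta^2-(a-b)^2)$ over this circle and its mirror image. So $T=O(1)$, which proves part (a) at late times.

### The Contours

Now let $y\le4\Lambda D$. Put $Q=20\Lambda D$ and $r=c_0D/10$. Since $\ell(N)\ge D$, Lemma 1(b) gives $\theta>0$ within distance $4r$ of $N$.

The function $x$ has a pole at $N$, which we must avoid when $y$ is small. If $y\le r/4$, let $\Delta=\{|a-N|<2r\}$ and $I_0=(N-r,N+r)\subset I$. Otherwise let both sets be empty. Define
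$$
\mathcal U=\{|a|<2Q,\ \operatorname{Im}a>0\}\cup\Delta.
$$
This region contains the $a_j$ and no other pole of $\Phi$. By (C.3) and Lemma 1, $h\le0$ on each of the following:

- the set $[-2Q,2Q]\setminus I_0$;
- the upper semicircles $|a|=Q/2$, $Q$ and $2Q$;
- the lower semicircles $|a-N|=r$ and $2r$, when $\Delta$ is nonempty.

On these sets $|a\pm iy-N|\ge cD$, so (C.2) gives $|\Phi|\le C$. Integrating over $\partial\mathcal U$ proves that $|\sum r_j|\le CD$. With $\ell_b=\ell(b+iy)$, Lemma 1(b) also gives
$$
|\Phi^*(b)|\le C\min(1,\ell_b/N)^\beta,\qquad b\in[-Q,Q]\setminus I_0. \tag{C.5}
$$

We will indent $\partial\mathcal U$ near each real point $b$. Let
$$
\omega(a)=\int_0^N\frac{2y\,dt}{(a-t)^2+y^2}-\sum_l\int_{-\infty}^{-\nu_l}\frac{2y\,dt}{(a-t)^2+y^2}.
$$
For real $a$ this is $2\theta(a+iy)$. Its derivative is a nonzero rational function of degree at most $2L+4$. Let $S$ consist of the zeros and poles of $\omega'$ together with the real zeros of $\omega$. Then $|S|\le C$. Put $\delta_b=\operatorname{dist}(b,S)$.

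**Claim.** *For each $b\in[-Q,Q]$ there is $R_b\in[2\beta+1,r/8]$ with*
$$
\frac1{R_b}\le\frac C{\ell_b}+\frac C{\delta_b+\ell_b/y} \tag{C.6}
$$
*and with the following property. On the half-disc of radius $R_b$ about $b$, lower if $b\in I$ and upper otherwise, we have $h\le C$, and the poles of $\Phi$ are at distance at least $1$.*

*Proof.* Since $r/8\ge c\ell_b$, we may first ignore the upper limit on $R_b$ and then decrease the radius. Let $d_b=d(b+iy)\ge y$.

Suppose first that $d_b\le R:=c_0\ell_b/20$. For $|a-b|\le R$, the points $t+iv$ in (C.3) lie within $2R$ of $b+iy$. They therefore lie within $3R$ of one and the same cut. By Lemma 1(b), $\theta$ has the same sign at these points as at $b+iy$, so $h\le0$ on the chosen half-disc. The poles in the same half-plane as this half-disc belong to the other cut, and (A.2) keeps them away. Thus $R$ is a valid radius.

Now suppose that $d_b\ge c_0\ell_b/20$. The disc $|a-b|\le d_b/2$ is at distance at least $1$ from the poles of $\Phi$. On it $\omega$ is holomorphic and $|\omega|\le Cy/d_b$. Moreover, $h$ vanishes on the real axis and has vertical derivative $\operatorname{Re}\omega$. So $(2\beta+1)d_b/y$ is a valid radius.

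If $\delta_b>0$, a second choice is available. Put $R'=c\min(\delta_b,d_b)$. For $|a-b|\le\delta_b/2$ we have $|\omega''/\omega'|\le C/\delta_b$. For small $c$, it follows that $|\omega'(a)/\omega'(b)-1|\le\frac12$ when $|a-b|\le R'$. As $\omega$ has no zero in $[b-R',b+R']$, we must have $|\omega(b)|\ge R'|\omega'(b)|/2$. Consequently
$$
|\omega(a)-\omega(b)|\le\tfrac12|\omega(b)|\qquad\text{for }|a-b|\le R'/6.
$$
So $\operatorname{Re}\omega$ has constant sign there, and $R'/6$ is a valid radius. The larger of the two radii satisfies (C.6). ∎

For $b\notin I_0$, the restriction $R_b\le r/8$ ensures that $|a\pm iy-N|\ge r/8$ on the half-disc. Hence $|\Phi|\le C$ there as well.

### Evaluation of the Integrals

Let $\Phi_-(a)=\sum_jr_j/(a-a_j)$ and $\Phi_+=\Phi-\Phi_-$. By (2.6),
$$
T=\sum_k\bar r_k\nabla\Phi_-(\bar a_k)=\frac1{2\pi i}\oint\Phi^*(b)\,\nabla\Phi_-(b)\,db. \tag{C.7}
$$
The contour is the positively oriented boundary of the lower half-disc of radius $Q$. Its real part runs from $Q$ to $-Q$.

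Let $\mathcal V$ be a bounded region containing the $a_j$ and no other pole of $\Phi$. If $\operatorname{dist}(b,\partial\mathcal V)\ge R\ge2\beta+1$, the residue theorem gives
$$
\frac1{2\pi i}\oint_{\partial\mathcal V}\frac{\Phi(a)\,da}{(a-b)^2-\beta^2}=
\begin{cases}\nabla\Phi_+(b),&b\in\mathcal V,\\-\nabla\Phi_-(b),&b\notin\mathcal V.\end{cases}
$$
This is $O(1/R)$ when $\partial\mathcal V$ consists of boundedly many segments and circular arcs on which $|\Phi|\le C$. We apply this bound to the four parts of the contour in (C.7).

1. For $b$ on the arc, take $\mathcal V=\mathcal U\cap\{|a|<Q/2\}$. Then $\nabla\Phi_-=O(1/D)$, and the arc contributes $O(1)$.
2. For real $b\notin I$, remove from $\mathcal U$ the disc of radius $R_b$ about $b$. This disc misses $\Delta$. We get $\nabla\Phi_-=O(1/R_b)$.
3. For $b\in I\setminus I_0$, add that disc to $\mathcal U$. We get $\nabla\Phi_-=\nabla\Phi+O(1/R_b)$.
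4. On $I_0$, write $\nabla\Phi_-=\nabla\Phi-\nabla\Phi_+$. Move the integral of $\Phi^*\nabla\Phi_+$ to the upper semicircle $|b-N|=r$, which crosses no pole. Taking $\mathcal V=\mathcal U$ shows that this integral is $O(1)$.

With (C.5), these bounds give
$$
\Big|T+\frac1{2\pi i}\int_I\Phi^*\nabla\Phi\,db\Big|\le C+C\int_{-Q}^Q\min(1,\ell_b/N)^\beta\,\frac{db}{R_b}.
$$
We now use (C.6). Let $b_0$ be the real part of a point of $S$. Where $|b-b_0|\le\ell_b/2$ we have $\ell_b\asymp\ell_{b_0}$, so $(|b-b_0|+\ell_b/y)^{-1}$ integrates to $O(\ln y)$ over that set. Elsewhere this function is at most $2/\ell_b$. It remains to bound
$$
\int_{-Q}^Q\min(1,\ell_b/N)^\beta\,\frac{db}{\ell_b}.
$$
If $\nu\ge N$, then $\ell_b\ge cD$ and the integral is $O(1)$. If $\nu\le N$, then $Q\le CN$ and $\ell_b\asymp|b|+s+\nu$. The integral is then $O(1)$ for $\beta>0$, and $O(\ln(2+N/(s+\nu)))$ for $\beta=0$. This proves part (a).

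For part (b), note that $\Gamma$ stays at distance at least $4r$ from $N$. So $|x|\le C$ within distance $2\beta$ of $\Gamma$. Where $d\ge1$, the midpoint rule and the series for the digamma function give
$$
F'/F=\ln x+O(d^{-2}).
$$
For $\beta>0$ we have $2\beta X(z)=\exp\int_{-\beta}^\beta(F'/F)(z+t)\,dt$, and $(\ln x)''=O(d^{-2})$. Hence, for every $\beta\ge0$, $X-X_0=O(d^{-2})$ on the part of $\Gamma$ where $d\ge2\beta+1$. By Lemma 1(c) and summation over dyadic annuli, this part contributes $O(1)$.

The rest of $\Gamma$ lies in a bounded disc about $0$. It stays a fixed distance from the poles of $X$, because $d\ge c_0|z|$, $|z-N|\ge4r$, and the poles have modulus at least $\frac12$. For $\beta>0$, both $X$ and $X_0$ are bounded there, by (C.1). For $\beta=0$, the midpoint rule gives $X-X_0=O(1+|\ln|z||)$. In each case the integral is $O(1)$ by Lemma 1(c).

Finally, the pointwise bound in (b) is needed only to remove the shifts $\pm\beta/2$ in Section 4, and it is asserted only for $\beta>0$. For $\beta=0$ there are no shifts to remove. For $\beta>0$ it follows from (C.1) and the bound on $|x|$ near $\Gamma$. ∎

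## D Normalization of the Haar State

We prove Corollary 4. Put $M=N+\nu$, $n=NM=D^2$ and $t=\operatorname{tr}\rho_A$. The norm and the direction of a Gaussian vector are independent. So $Z(u)=t^u\hat Z(u)$, where $\hat Z$ belongs to the Haar state and $nt$ is an independent gamma variable of shape $n$. With $\mu=\langle t^{2\beta}\rangle$ and $\chi=\langle t^u\rangle=\Gamma(n+u)/(n^u\Gamma(n))$,
$$
g_\beta=\mu\,\hat g_\beta+(\mu-|\chi|^2)\,|\langle\hat Z\rangle|^2,\qquad\langle Z\rangle=\chi\langle\hat Z\rangle.
$$
Both $\mu$ and $\langle t^\beta\rangle$ equal $e^{O(1/n)}$. Also
$$
|\chi|^2=\langle t^\beta\rangle^2\prod_{k\ge0}\Big(1+\frac{s^2}{(n+\beta+k)^2}\Big)^{-1}\ge\langle t^\beta\rangle^2e^{-2s^2/n}.
$$
Thus $0\le\mu-|\chi|^2\le C\min(1,s^2/n)$. Since $g_\beta\le C(N+\mathcal E)$, it suffices to show that
$$
\min(1,s/D)\,|\langle\hat Z\rangle|\le C.
$$
As $|\hat Z|\le N^{1+\beta}$, we may assume that $N$ is large. Fix a small constant $c_1>0$.

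If $y\le4\Lambda D$, then $|\chi|\ge c$, and the bound follows from Theorem 3.

If $4\Lambda D\le y\le c_1n$, then $y+\nu\le(c_1+1/N)n$. The factor $|\chi|^{-1}\le Ce^{4y^2/n}$ is therefore absorbed by half of the exponent in (C.4). So $\langle\hat Z\rangle=O(1)$.

If $y\ge c_1n$, we use (2.5) in the form
$$
\langle\hat Z(u)\rangle=N^u\sum_{j=0}^{N-1}\ \prod_{\substack{0\le k<N\\k\ne j}}\Big(1+\frac u{j-k}\Big)\prod_{k=j+1+\nu}^{n-1}\frac k{k+u}.
$$
Every factor of the last product has modulus at most $1$. Keeping only those with $M\le k<4M$, and using $M^N\le N^M$, we find
$$
|\langle\hat Z\rangle|\le N^{1+\beta}(2s)^N\Big(\frac{4M}s\Big)^{3M}\le N^{1+\beta}\Big(\frac{128NM^2}{s^2}\Big)^M\le N^{1+\beta}\Big(\frac CN\Big)^M\le C.\qquad∎
$$
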